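# On Removing Both Interferences in the Gaussian Cognitive Interference Channel with Unidirectional Destination Cooperation

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the cognitive interference channel with unidirectional destination cooperation (CIFC-UDC), the cognitive sender can precode against the primary signal, and the cognitive destination can forward the cognitive signal to the primary destination. Chu and Su proposed using the two techniques together. We ask whether both users can then reach their interference-free capacities. The setting is their real scalar Gaussian channel, with independent unit-variance noises and an orthogonal cooperation link.

Let $a$ and $b>0$ be the cross gains into the cognitive and primary destinations, let $P_2$ be the cognitive power, and put $a^*=2bP_2(1+P_2)/(1+P_2+b^2P_2^2)$. Our main result is that some link of finite capacity suffices if and only if $a\le0$, $a>a^*$, or $a=a^*=\sqrt{1+P_2}$. For $0<a<a^*$ every scheme fails, even if the primary destination is given the entire cognitive output. For $b\ge1$ we find the least sufficient link capacity, except when $a$ lies in an interval above $a^*$ that is narrow for large $P_2$. We also determine exactly where the standard non-cooperative outer bound, shifted by the link capacity, is attained. This gives the capacity region of a class of non-degraded channels. The main converse rests on an inequality showing that codes at the dirty paper capacity must essentially convey Costa's auxiliary sequence.

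## I. INTRODUCTION

An unlicensed user is most easily admitted to a licensed band when neither party pays for the other's presence. Ideally, each would communicate as fast as if it were alone. Whether cooperation can bring this about is a basic question in spectrum sharing.

The usual model is the *cognitive interference channel* (*CIFC*) of Devroye et al. [3], in which the sender of the *cognitive user* (*CU*) knows the message of the *primary user* (*PU*). By Gel'fand-Pinsker precoding [4], or dirty paper coding [5] in Gaussian noise, CU can obtain its interference-free rate. The Gaussian capacity region under weak interference was found in [6], [7]. Bounds and capacity results under strong interference appear in [8], [9].

Several related models include a link between the receivers. Zhou and Yu [13] studied the Gaussian Z-interference channel with such a link. Le Gouic et al. [14] found boundary points of the cooperative broadcast channel at which decode-and-forward is optimal. Neither model involves precoding.

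The *CIFC with unidirectional destination cooperation* (*CIFC-UDC*), studied by Chu and Su [1], has both features. Its capacity region is known for physically degraded channels [1], [2], [11] and for certain semi-deterministic channels [2], [12]. For a Gaussian channel with an orthogonal cooperation link, Chu and Su observed that *interference forwarding* [10] complements precoding: the first protects PU and the second protects CU [1, Section III].

We ask whether both protections can be complete at once. The difficulty is that a precoded signal depends on the primary message. Knowing the cognitive message therefore no longer lets the primary destination subtract that signal. For the Gaussian channel just mentioned, we obtain the following results.

- Theorem 6 gives a necessary and sufficient condition for both interference-free capacities to be achievable with some finite link. The condition does not involve the primary power. It holds when PU does not interfere with CU at all, but fails when that interference is weak and the two cross gains have the same sign.
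- Theorem 5 gives the supremum, over all links, of the primary rate when CU operates at its capacity. Under strong interference it also gives this rate for every link, within a gap that vanishes as the cognitive power grows.
- Theorem 4 treats every cognitive rate. It decides whether the link lifts the primary rate a full link capacity above the standard non-cooperative outer bound.

The new tool is Theorem 2, which bounds the error in estimating Costa's auxiliary sequence by the gap between the rate of a code and the dirty paper capacity. It needs no Gaussian or memoryless assumption on the state. This matters because the state here is a primary codeword.

Section II defines the model. Section III gives an inner bound, and Section IV gives the outer bound and the capacity results. Section V compares them with earlier work, and Section VI concludes. The proofs leading to the outer bound are in the Appendix.

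## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

Rates are in nats, $C(x)=\frac12\ln(1+x)$, and $[x]^+=\max(x,0)$. For a random vector $A\in\mathbb R^n$ we write

$$\mathrm{mmse}(A|T)=E\|A-E[A|T]\|^2,\qquad \mathsf N(A|T)=\frac{e^{2h(A|T)/n}}{2\pi e}.$$

In Theorem 2, Corollary 1 and the Appendix, the superscript $n$ on sequences is dropped.

### B. Definitions and Channel Model

*Definition 1:* The Gaussian CIFC-UDC is the memoryless channel

$$Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,\qquad Y_3=X_3+Z_3, \tag{II.1}$$

where $Z_1,Z_2,Z_3$ are independent standard Gaussian noises. Destination 1 observes $(Y_1,Y_3)$. Destination 2 observes $Y_2$ and transmits $X_3$. The power limits are $P_1,P_2>0$ and $P_3\ge0$, and the *link capacity* is $C_0=C(P_3)$.

This is the channel (III.18) of [1], where $a=\sqrt{c_{12}}$ and $b=\sqrt{c_{21}}$. We allow any real $a$ and assume $b>0$. Negating $X_2$ and $Y_2$ changes the signs of both gains, so $b<0$ is covered as well.

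*Definition 2:* A code has independent uniform messages $W_1,W_2$ of rates $R_1,R_2$, and encoders $x_1^n(w_1)$, $x_2^n(w_1,w_2)$ and $x_{3,i}(y_2^{i-1})$ with $E\|X_k^n\|^2\le nP_k$. Destination $k$ estimates $W_k$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

*Definition 3:* The *interference-free pair* is $(C(P_1),C(P_2))$. Under *ideal cooperation*, destination 1 observes $(Y_1^n,Y_2^n)$, from which it can simulate any link.

The bounds use the parameter set

$$\mathcal P=\{(\lambda_1,\lambda_2,q):\ 0\le\lambda_1\le\sqrt{P_1},\ \ q\ge0,\ \ \lambda_2^2+q\le P_2\}. \tag{II.2}$$

To each triple in $\mathcal P$ we attach the numbers

$$g_1=\lambda_1+b\lambda_2,\quad g_2=a\lambda_1+\lambda_2,\quad \beta_2=\frac{g_2}{1+q},\quad \beta_1=g_1-bq\beta_2,\quad \kappa=q\beta_2^2, \tag{II.3}$$

$$s_0=\kappa+\beta_1^2+\beta_2^2,\qquad s_1=\kappa+\beta_1^2,\qquad s_2=\kappa+\beta_2^2=\frac{g_2^2}{1+q}. \tag{II.4}$$

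A triple describes inputs $X_1=\lambda_1V$ and $X_2=\lambda_2V+X$, where $V$ has unit power and $X$ has power $q$ and is orthogonal to $V$. In terms of Costa's auxiliary variable $U$,

$$U=X+q\beta_2V,\qquad Y_1=bU+\beta_1V+Z_1,\qquad Y_2=U+\beta_2V+Z_2. \tag{II.5}$$

## III. AN ACHIEVABLE RATE REGION FOR THE GAUSSIAN CIFC-UDC

The inner bound is assembled from known techniques.

- **Dirty Paper Coding [4], [5]:** Sender 2 selects a codeword $u^n$ that is jointly typical with the primary codeword.
- **Interference Forwarding [1], [10], [13]:** Destination 2 forwards a hash of the whole index of $u^n$, including the part selected by the precoder.
- **Compress-and-Forward and Decode-and-Forward [15]:** Destination 2 may also describe the rest of its observation. Alternatively, it may decode and forward the primary message.

*Theorem 1:* Let $(\lambda_1,\lambda_2,q)\in\mathcal P$ and $R_1\ge0$. Then $(R_1,C(q))\in\mathcal C$ if, for some $\eta\in[0,C_0]$,

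$$R_1\le C(s_0-e^{-2\eta}\beta_2^2), \tag{III.1.A}$$
$$R_1\le C(s_1)+C_0-\eta, \tag{III.1.B}$$
$$R_1\le C(g_1^2+b^2q)-C(q)+C_0-\eta. \tag{III.1.C}$$

The same conclusion holds if

$$R_1\le \min\big\{C(s_2),\ C(g_1^2+b^2q)-C(\min(1,b^2)q)+C_0\big\}. \tag{III.2}$$

*Proof:* Transmit over many blocks. With a point-to-point code, destination 2 delivers in each block an index computed from the previous block, at a rate $R_0$ arbitrarily close to $C_0$. It therefore suffices to analyze one block. We may assume $R_1>0$. When $q=0$, omit $w_2$ and $U$.

For (III.1), take $V\sim\mathcal N(0,1)$ and $X\sim\mathcal N(0,q)$ independent, with $U$ as in (II.5). Let $\hat Y$ be $Y_2$ plus independent Gaussian noise of variance $1/(e^{2\eta}-1)$, and omit $\hat Y$ if $\eta=0$. We use the covering, packing and Markov lemmas, with the usual passage from finite alphabets to Gaussian ones [16].

**Codebook Construction:** Draw independent i.i.d. sequences $v^n(w_1)$ and $u^n(w_2,l)$, where $l\le e^{nR'}$. For each $u^n(w_2,l)$, draw sequences $\hat y^n(w_2,l,k)$, $k\le e^{n\hat R}$, according to $p(\hat y|u)$. Assign each triple $(w_2,l,k)$ independently and uniformly to one of $e^{nR_0}$ bins.

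**Encoding and Transmission:** Sender 1 transmits $\lambda_1v^n$. Sender 2 selects the first $l$ for which $(v^n,u^n)$ is typical and transmits $u^n+(\lambda_2-q\beta_2)v^n$. Destination 2 decodes $(w_2,l)$, selects the first $k$ for which $(u^n,y_2^n,\hat y^n)$ is typical, and sends the bin index. These steps succeed if

$$R'>I(U;V),\qquad R_2+R'<I(U;Y_2),\qquad \hat R>I(\hat Y;Y_2|U). \tag{III.3}$$

If $U$ and $V$ are independent, the search over $l$ is omitted.

**Decoding:** Destination 1 seeks the unique $w_1$ for which $(v^n,u^n,\hat y^n,y_1^n)$ is typical for some triple in the announced bin.

**Probability of Error Analysis:** The true sequences are jointly typical with high probability. We may analyze the remaining events as if destination 2 were told the true $(w_2,l)$. A codeword passed over in a search is conditioned only on failing its typicality test, an event whose probability tends to one. The packing estimates therefore lose at most a constant factor.

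A wrong $w_1$ can occur with the true triple, with only $k$ wrong, or with $(w_2,l)$ wrong. These events have vanishing probability if, respectively,

$$\begin{aligned}
R_1&<I(V;U,\hat Y,Y_1),\\
R_1+\hat R-R_0&<I(V;U,Y_1)+I(\hat Y;V,Y_1|U),\\
R_1+R_2+R'+\hat R-R_0&<I(U;V)+I(U,V;Y_1)+I(\hat Y;V,Y_1|U).
\end{aligned} \tag{III.4}$$

From (II.5),

$$\begin{aligned}
&I(U;Y_2)-I(U;V)=C(q), && I(\hat Y;Y_2|U)-I(\hat Y;V,Y_1|U)=\eta,\\
&I(V;U,Y_1)=C(s_1), && I(V;U,\hat Y,Y_1)=C(s_0-e^{-2\eta}\beta_2^2),
\end{aligned}$$

and $I(U,V;Y_1)=C(g_1^2+b^2q)$. Eliminating $R'$ and $\hat R$ gives (III.1).

For (III.2), draw independent Gaussian codewords $v^n(w_1)$ and $x^n(w_1,w_2)$. Destination 2 decodes both messages if $R_2<C(q)$ and $R_1+R_2<C(g_2^2+q)=C(q)+C(s_2)$. It then sends a bin index of $w_1$. Destination 1 succeeds by treating $x^n$ as noise if $R_1-R_0<C(g_1^2+b^2q)-C(b^2q)$. It succeeds by testing all pairs $(w_1,w_2)$ if $R_1+R_2-R_0<C(g_1^2+b^2q)$. The better choice gives (III.2). ∎

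*Remark 1:* In the first scheme, destination 1 can subtract $bU$ but not $bX_2$. At $q=P_2$, this subtraction multiplies the primary signal by $1-abP_2/(1+P_2)$. For small $a>0$ the loss is of first order in $a$, whereas the information about $X_1$ in $(U,Y_2)$ is of second order. The next section shows that no scheme avoids this loss.

## IV. AN OUTER BOUND AND CAPACITY RESULTS FOR THE GAUSSIAN CIFC-UDC

We begin with an inequality for the point-to-point dirty paper channel.

*Theorem 2:* Let $(W,S,X)$ take finitely many values, with $S,X\in\mathbb R^n$, $W$ independent of $S$, and $E\|X\|^2\le nq$. Let $Z$ be an independent standard Gaussian vector, and define

$$Y=X+S+Z,\qquad \tilde S=\frac{S}{1+q},\qquad U=X+q\tilde S,\qquad T_\gamma=\sqrt\gamma\,U+\frac{\tilde S}{\sqrt\gamma}+Z.$$

Then

$$I(W;Y)+\frac12\int_0^1\mathrm{mmse}(U|W,T_\gamma)\,d\gamma\le nC(q). \tag{IV.1}$$

*Corollary 1:* Suppose also that $I(W;Y)\ge n(C(q)-\delta)$ with $0<\delta\le1/4$. Then for some $t\ge0$, the observation $G=\sqrt t\,\tilde S+Z_G$, with $Z_G$ an independent standard Gaussian vector, satisfies

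$$\mathrm{mmse}(U|W,Y,G)\le2n\sqrt\delta,\qquad I(S;G)\le\sqrt\delta\,E\|S\|^2. \tag{IV.2}$$

*Proof:* Both statements are proved in Appendix (A). ∎

Thus, for a state of bounded power, a code at capacity reveals $U$ to its receiver, up to side information of vanishing rate. This leads to the outer bound.

*Theorem 3:* If $(R_1,R_2)\in\mathcal C$, then there exist $(\lambda_1,\lambda_2,q)\in\mathcal P$ and $\eta,\mu\in[0,C_0]$ such that $R_2\le C(q)$ and

$$R_1\le C(g_1^2+b^2q)+C_0-R_2-\eta\qquad\text{if } b\ge1, \tag{IV.3.A}$$
$$R_1\le C(g_1^2+b^2q)+C_0-\tfrac12\ln\big(b^2e^{2R_2}+(1-b^2)e^{2\mu}\big)\qquad\text{if } b<1. \tag{IV.3.B}$$

If $R_2=C(q)$, then for every $\rho\in[0,1)$ the same parameters satisfy

$$e^{2R_1}\le\frac{(1+\kappa)(1-\rho^2e^{-2\eta})+\beta_1^2+\beta_2^2-2\rho e^{-\eta}|\beta_1\beta_2|}{1-\rho^2}. \tag{IV.3.C}$$

If $R_2=C(q)$, $b<1$ and $\mu=0$, then

$$R_1\le C\Big(\max\Big\{s_2,\frac{g_1^2}{1+b^2q}\Big\}\Big). \tag{IV.3.D}$$

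Under ideal cooperation there is still a triple with $R_2\le C(q)$, and equality implies $R_1\le C(s_0)$.

*Proof:* See Appendix (C). ∎

Since $(x^2+y^2-2\rho xy)/(1-\rho^2)=x^2+(y-\rho x)^2/(1-\rho^2)$, we have

$$\inf_{|\rho|<1}\frac{x^2+y^2-2\rho xy}{1-\rho^2}=\max(x^2,y^2), \tag{IV.4}$$

and $\rho\ge0$ suffices when $xy\ge0$. For $\eta=0$, the bound (IV.3.C) therefore becomes

$$R_1\le C(\max(s_1,s_2)). \tag{IV.5}$$

For $0\le q\le P_2$, define

$$\bar R(q)=C\big(P_1+b^2P_2+2b\sqrt{P_1(P_2-q)}\big)-C(\min(1,b^2)q). \tag{IV.6}$$

The points $(\bar R(q),C(q))$ trace the standard outer bound for the Gaussian CIFC [9, Theorem III.1].

*Theorem 4:* Every $(R_1,C(q))\in\mathcal C$ satisfies $R_1\le\bar R(q)+C_0$. For $C_0>0$, the point $(\bar R(q)+C_0,C(q))$ belongs to $\mathcal C$ if and only if

$$\bar R(q)+C_0\le\begin{cases}C(\max(s_1,s_2)),&b\ge1,\\ C(s_2),&b<1,\end{cases} \tag{IV.7}$$

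where $s_1,s_2$ are evaluated at $(\sqrt{P_1},\sqrt{P_2-q},q)$. In particular, $\mathcal C$ is the union of the rectangles $[0,\bar R(q)+C_0]\times[0,C(q)]$ exactly when (IV.7) holds for all $q\in[0,P_2]$.

*Proof:* Theorem 3 supplies a triple $(\lambda_1,\lambda_2,q')$ with $q'\ge q$. For this triple,

$$g_1^2+b^2q'=\lambda_1^2+b^2(\lambda_2^2+q')+2b\lambda_1\lambda_2\le P_1+b^2P_2+2b\sqrt{P_1(P_2-q)},$$

with equality only at $(\sqrt{P_1},\sqrt{P_2-q},q)$. Hence (IV.3.A) or (IV.3.B) gives $R_1\le\bar R(q)+C_0$.

Equality forces that triple, so $R_2=C(q')$. For $b\ge1$ it also forces $\eta=0$, and (IV.5) gives (IV.7). For $b<1$ it forces $\mu=0$. In that case $R_1>\bar R(q)=C(g_1^2/(1+b^2q))$, so (IV.3.D) gives (IV.7).

Sufficiency follows from (III.1) with $\eta=0$ for the condition involving $s_1$, and from (III.2) for the condition involving $s_2$. ∎

*Remark 2:* Take $a=2$, $b=1$, $P_1=1$ and $P_2=9$, a channel that is not degraded. With $r=\sqrt{9-q}$, condition (IV.7) reads

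$$P_3(11+2r)\le\max(9-r^2,\ 3+2r).$$

Theorem 4 thus gives the whole capacity region for $0<P_3\le(1+2\sqrt7)/(9+2\sqrt7)\approx0.44$. For $P_3>3/11$, neither scheme of Theorem 1 attains the shifted bound at every $q$. Interference forwarding is used at high cognitive rates and decode-and-forward at low ones.

We now put CU at its capacity. Let $R^*(C_0)$ be the largest $R_1$ with $(R_1,C(P_2))\in\mathcal C$. For the rest of this section, (II.3) and (II.4) are evaluated at $(\sqrt{P_1},0,P_2)$, so that

$$\beta_1=\sqrt{P_1}\Big(1-\frac{abP_2}{1+P_2}\Big),\qquad \beta_2=\frac{a\sqrt{P_1}}{1+P_2},\qquad s_0=\beta_1^2+\frac{a^2P_1}{1+P_2}. \tag{IV.8}$$

*Theorem 5:* We have $\sup_{C_0}R^*(C_0)=C(s_0)$, and ideal cooperation gives the same value. More precisely, with $K=C(s_0)+C(P_2)$,

$$e^{2R^*(C_0)}\le1+s_0-\frac{\beta_1^2\beta_2^2}{1+s_0}\,e^{-2C_0}\qquad\text{for } C_0\ge0, \tag{IV.9.A}$$
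$$e^{2R^*(C_0)}\ge1+s_0-s_2(1+s_0)\,e^{-2C_0}\qquad\text{for } C_0\ge K. \tag{IV.9.B}$$

If $b\ge1$, then for every $C_0$,

$$0\le R^*(C_0)-\min\{\bar R(P_2)+C_0,\ C(\max(s_1,s_2))\}\le C\Big(\frac1{1+P_2}\Big). \tag{IV.10}$$

*Proof:* When $R_2=C(P_2)$, the triple in Theorem 3 must be $(\sqrt{xP_1},0,P_2)$ for some $x\in[0,1]$. Its values of $\kappa,\beta_1^2,\beta_2^2$ are $x$ times the present ones. The bound $C(s_0)$ under ideal cooperation follows.

For a finite link, (IV.3.C) and $\eta\le C_0$ give

$$e^{2R_1}\le\frac{1+xs_0-2\rho xe^{-C_0}|\beta_1\beta_2|}{1-\rho^2}.$$

Choose $\rho=xe^{-C_0}|\beta_1\beta_2|/(1+xs_0)<1/2$, and put $c=\beta_1^2\beta_2^2e^{-2C_0}\le s_0^2/4$. Then

$$e^{2R_1}\le(1+xs_0)\frac{1-2\rho^2}{1-\rho^2}\le(1+xs_0)(1-\rho^2)=1+xs_0-\frac{cx^2}{1+xs_0}.$$

The derivative of the last expression in $x$ is at least $s_0-c/s_0>0$. Setting $x=1$ proves (IV.9.A).

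For (IV.9.B), use (III.1) with $\eta=C_0-K$. The right sides of (III.1.B) and (III.1.C) are at least $C(s_0)$. Since $\beta_2^2e^{2K}=s_2(1+s_0)$, the constraint (III.1.A) gives the claim.

The left inequality in (IV.10) follows from Theorem 1. The right one follows from $R^*(C_0)\le\min\{\bar R(P_2)+C_0,C(s_0)\}$ and $s_0=s_1+s_2/(1+P_2)$. ∎

To state the main result, define

$$a^*=\frac{2bP_2(1+P_2)}{1+P_2+b^2P_2^2},\qquad a^{**}=\min\Big\{\frac{2b(1+P_2)}{1+b^2P_2},\ \sqrt{1+P_2}\Big\},$$

$$C_L=\big[C(P_1)+C(\min(1,b^2)P_2)-C(P_1+b^2P_2)\big]^+.$$

*Theorem 6:* For the Gaussian CIFC-UDC, the following hold.

1. The interference-free pair lies in $\mathcal C$ for some finite $C_0$ if and only if $a\le0$, $a>a^*$, or $a=a^*=\sqrt{1+P_2}$. For $0<a<a^*$, it lies outside the capacity region even under ideal cooperation.
2. The pair requires $C_0\ge C_L$. For $b\ge1$, the value $C_0=C_L$ suffices if and only if $a\le0$ or $a\ge a^{**}$. For $b<1$, it suffices if and only if $a^2\ge1+P_2$.
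3. Fix $b,P_1,P_2$ with $a^*\ne\sqrt{1+P_2}$. As $a\downarrow a^*$, the infimum of the sufficient link capacities is $\frac12\ln\frac1{a-a^*}+O(1)$.

*Proof:* Direct calculation gives

$$\begin{aligned}
s_0-P_1&=\frac{P_1(1+P_2+b^2P_2^2)}{(1+P_2)^2}\,a(a-a^*),\\
s_1-P_1&=\frac{P_1P_2}{(1+P_2)^2}\,a\big(a(1+b^2P_2)-2b(1+P_2)\big),\\
s_2-P_1&=\frac{P_1}{1+P_2}\,(a^2-1-P_2).
\end{aligned} \tag{IV.11}$$

*Part 1.* If $a\le0$, then $s_1\ge P_1$, and (III.1) applies with $\eta=0$ and large $C_0$. If $a>a^*$, then $s_0>P_1$, and (IV.9.B) applies. If $0<a<a^*$, then $s_0<P_1$, and Theorem 5 excludes the pair.

At $a=a^*$ we have $s_0=P_1$, $\beta_2\ne0$, and

$$\beta_1=\sqrt{P_1}\,\frac{1+P_2-b^2P_2^2}{1+P_2+b^2P_2^2}.$$

This vanishes exactly when $a^*=\sqrt{1+P_2}$. In that case $s_2=P_1$, and (III.2) applies. Otherwise (IV.9.A) excludes every finite link.

*Part 2.* Since $C_L=[C(P_1)-\bar R(P_2)]^+$, the lower bound follows from Theorem 4. If $C_L>0$, the pair is the boundary point of that theorem at $q=P_2$. It is attained exactly when $\max(s_1,s_2)\ge P_1$ for $b\ge1$, and exactly when $s_2\ge P_1$ for $b<1$.

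If $C_L=0$, then $b>1$, and $C_0=0$ forces $\eta=0$. Theorem 1 and (IV.5) again give the condition $\max(s_1,s_2)\ge P_1$. Now apply (IV.11).

*Part 3.* Near $a^*$, the coefficients of $e^{-2C_0}$ in (IV.9) are bounded away from zero and infinity, and $K$ is bounded. The infimum is therefore $-\frac12\ln(s_0-P_1)+O(1)$, and (IV.11) finishes the proof. ∎

*Remark 3:* For $b\ge1$, the least link capacity remains undetermined only when $a^*<a<a^{**}$. The ratio $a^{**}/a^*$ is at most $1+1/(P_2+b^2P_2^2)$, which is below $1.01$ for $P_2\ge10$.

*Remark 4:* The impossibility for $0<a<a^*$ does not depend on the link being orthogonal. It also holds if $X_3$ is added directly to $Y_1$ with any gain and power, because ideal cooperation can simulate that channel.

## V. COMPARISON WITH OTHER EXISTING RESULTS

### A. The outer bound of Chu and Su and the broadcast bound

Evaluate [1, Theorem 2] with independent Gaussian inputs and large $P_3$. At $R_2=C(P_2)$, it admits

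$$R_1=C\Big(s_0+\frac{b^2P_2}{1+P_2}(1+s_2)\Big),$$

with $s_0,s_2$ as in Theorem 5. This always exceeds the true limit $C(s_0)$.

For example, let $a=b=P_1=P_2=1$. That bound admits $R_1=C(3/2)$ and so does not exclude the interference-free pair. Neither does the broadcast bound obtained by giving both messages to both senders [3], [9], even if the inputs must remain uncorrelated. Indeed, $X_1+X_2$ then has power 2. Superposition with powers $1/2$ for PU and $3/2$ for CU attains $(C(1),C(1))$ under ideal cooperation. Theorem 5 shows that the actual limit is $R_1=C(3/4)$.

### B. Capacity results with receiver cooperation

Kazemi's Gaussian result [11] assumes that the primary output is a physically degraded version of the cognitive output. It does not cover (II.1), and neither do the semi-deterministic results of [2], [12].

The decode-and-forward half of the sufficiency in Theorem 4 is the cognitive counterpart of [14, Theorem 1]. The one-for-one gain from forwarding strong interference appears, without precoding, in [13]. Theorem 4 extends that gain to precoded interference and proves that no other scheme attains the shifted bound at any further point.

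At $q=0$ the problem is a Gaussian relay problem, for which Wu, Barnes and Özgür [21] showed the cut-set bound to be loose. Our re-coupling of the noises in Appendix (C) is adapted from the transport proof of their result by Bai, Wu and Özgür [20]. Theorem 2 is what makes this coupling sharp in the presence of dirty paper coding.

### C. Properties of capacity-achieving codes

Bustin et al. [22] and Polyanskiy and Wu [23] used properties forced on good codes to study corner points of the non-cognitive interference channel. Theorem 2 plays that role here. Its proof uses the relation between mutual information and mean-square error [17], [18]. It also uses the familiar fact that Costa's choice removes the state from the receiver's linear estimation error [19]. For $S=0$, it reduces to the usual Gaussian converse combined with [17]. We are not aware of an earlier statement of (IV.1) with a state.

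## VI. CONCLUSION

For the Gaussian CIFC-UDC with an orthogonal link and independent noises, we determined exactly when both users can reach their interference-free capacities. The obstruction is that CU, at its capacity, must convey Costa's auxiliary sequence, and removing this sequence can also remove part of the primary signal. The same tools identify all points at which the shifted non-cooperative bound is attained.

We have not determined the full capacity region in general. The least sufficient link capacity also remains open for $b\ge1$ with $a^*<a<a^{**}$, and for the feasible cases with $b<1$ and $a^2<1+P_2$.

## APPENDIX (A)
### PROOFS OF THEOREM 2 AND COROLLARY 1

Write $T_\gamma=m+Z$, where

$$m=\sqrt\gamma\,U+\frac{\tilde S}{\sqrt\gamma},\qquad \dot m=\frac{dm}{d\gamma}=\frac1{2\gamma}\Big(\sqrt\gamma\,U-\frac{\tilde S}{\sqrt\gamma}\Big).$$

The density $p_\gamma$ of $T_\gamma$ is a finite Gaussian mixture whose means are smooth for $\gamma>0$. We may therefore differentiate under the integral and integrate by parts. Since $\nabla\ln p_\gamma(T_\gamma)=E[m|T_\gamma]-T_\gamma$ and $E\langle\dot m,Z\rangle=0$,

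$$\frac{d}{d\gamma}h(T_\gamma)=-E\langle\dot m,\nabla\ln p_\gamma(T_\gamma)\rangle=E\big\langle\dot m-E[\dot m|T_\gamma],\ m-E[m|T_\gamma]\big\rangle.$$

The cross terms between $U$ and $\tilde S$ cancel, leaving

$$\frac{d}{d\gamma}h(T_\gamma)=\frac12\mathrm{mmse}(U|T_\gamma)-\frac1{2\gamma^2}\mathrm{mmse}(\tilde S|T_\gamma). \tag{A1}$$

The same identity holds conditionally on $W$. Subtracting it from (A1) and using $\mathrm{mmse}(\tilde S|W,T_\gamma)\le\mathrm{mmse}(\tilde S|T_\gamma)$ gives

$$\frac{d}{d\gamma}I(W;T_\gamma)\le\frac12\mathrm{mmse}(U|T_\gamma)-\frac12\mathrm{mmse}(U|W,T_\gamma). \tag{A2}$$

Next, $T_\gamma=\sqrt\gamma X+(1+\gamma q)\tilde S/\sqrt\gamma+Z$. Therefore

$$U-\frac{q\sqrt\gamma}{1+\gamma q}\,T_\gamma=\frac{X-q\sqrt\gamma\,Z}{1+\gamma q},\qquad\text{so}\qquad \mathrm{mmse}(U|T_\gamma)\le\frac{nq}{1+\gamma q}. \tag{A3}$$

At one endpoint, $T_1=Y$. At the other, independence of $W$ and $S$ gives

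$$I(W;T_\gamma)\le I(W;T_\gamma|S)\le nC(\gamma q)\to0\qquad\text{as }\gamma\to0.$$

Integrating (A2) and using (A3) proves (IV.1).

Under the assumption of Corollary 1, the integral in (IV.1) is at most $2n\delta$. Hence some $\gamma\in[1-\sqrt\delta,1]$ has $\mathrm{mmse}(U|W,T_\gamma)\le2n\sqrt\delta$. Put $t=(1-\gamma)/\gamma\le2\sqrt\delta$. Then

$$\sqrt\gamma\,Y+\sqrt{1-\gamma}\,G=\sqrt\gamma\,U+\frac{\tilde S}{\sqrt\gamma}+\big(\sqrt\gamma\,Z+\sqrt{1-\gamma}\,Z_G\big)$$

has the same joint law with $(W,U)$ as $T_\gamma$ does. This gives the first part of (IV.2). The second follows from $I(S;G)\le\frac t2E\|\tilde S\|^2$. ∎

## APPENDIX (B)
### PROOF OF LEMMA 1

The following is the coupling behind the dimensional Talagrand inequality [20, Theorems 2.1 and 2.3]. We include a proof for completeness.

*Lemma 1:* Let $A\in\mathbb R^n$ have a finite second moment, a positive conditional density given $T$, and finite $h(A|T)$. Then there are almost surely invertible maps $\Psi_T$ such that $N=\Psi_T(A)$ is standard Gaussian and independent of $T$, and

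$$E\langle A,N\rangle\ge n\sqrt{\mathsf N(A|T)}. \tag{B1}$$

*Proof:* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Set $N_i=\Phi^{-1}(F_i(A_i))$, where $F_i$ is the conditional distribution function of $A_i$ given $(A^{i-1},T)$. Given these variables, $N_i$ is standard normal. This gives the stated law of $N$, and the map is inverted one coordinate at a time.

Fix $(A^{i-1},T)$, and let $p_i$ and $h_i$ be the conditional density and entropy of $A_i$. Then $A_i=\tau(N_i)$, where $\tau$ is increasing and $\tau'(x)=\varphi(x)/p_i(\tau(x))$ almost everywhere. Integration by parts and Jensen's inequality give

$$E[N_i\tau(N_i)]=\int\varphi\,d\tau\ge E[\tau'(N_i)]\ge e^{E\ln\tau'(N_i)}=\frac{e^{h_i}}{\sqrt{2\pi e}}.$$

Average over $(A^{i-1},T)$ and over $i$. Jensen's inequality and the chain rule then give (B1). ∎

## APPENDIX (C)
### PROOF OF THEOREM 3

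Take codes whose rates tend to $(R_1,R_2)$ and whose error probabilities tend to zero. Write $W=(W_1,W_2)$ and $M=Y_3^n$. For each code define

$$\lambda_1=\sqrt{E\|X_1\|^2/n},\quad V=X_1/\lambda_1,\quad \lambda_2=E\langle X_2,V\rangle/n,\quad X=X_2-\lambda_2V,\quad q=E\|X\|^2/n.$$

If $\lambda_1=0$, let $V$ be the all-ones vector. Then $V$ is a function of $W_1$, $E\|V\|^2=n$ and $E\langle V,X\rangle=0$. The triple lies in $\mathcal P$, and (II.5) holds for the vectors. Also define

$$n\eta=I(Y_2;M|W),\qquad n\mu=I(Y_2;M|W_1).$$

The vector $M$ is generated from $Y_2$ and independent noise, and $I(Y_2;M)\le nC_0$. Hence

$$I(W;M)\le n(C_0-\eta),\qquad I(W_1;M)\le n(C_0-\mu), \tag{C1}$$

and $\eta,\mu\in[0,C_0]$. Pass to a subsequence along which all five parameters converge. The bounds below are continuous in them, so we use the same letters for the limits.

Fano's inequality gives $I(W_2;Y_2|W_1)\ge I(W_2;Y_2)\ge nR_2-o(n)$. Also $I(W;Y_2)\le nC(g_2^2+q)=nC(q)+nC(s_2)$. Thus, whenever $R_2=C(q)$,

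$$I(W_1;Y_2)\le I(W_1;Y_2|W_2)\le nC(s_2)+o(n). \tag{C2}$$

**[The Bound (IV.3.A)]**

For $b\ge1$ and given $W_1$, the output $Y_2$ is stochastically degraded with respect to $Y_1$. Moreover, $Y_1$ and $M$ are independent given $W$. Therefore

$$n(R_1+R_2)-o(n)\le I(W_1;Y_1,M)+I(W_2;Y_1|W_1)\le I(W;Y_1,M)\le I(W;Y_1)+I(W;M).$$

Now use $I(W;Y_1)\le nC(g_1^2+b^2q)$ and (C1).

**[The Bound (IV.3.B)]**

Let $B_1=bX+Z_1$, $B_2=X+Z_2$ and $T=(W_1,M)$, so that $Y_k=g_kV+B_k$. Since $h(B_2|T)=h(Z_2)+I(W_2;Y_2|W_1)-n\mu$,

$$\mathsf N(B_2|T)\ge e^{2R_2-2\mu}-o(1). \tag{C3}$$

Let $\tilde B=X+\tilde Z$ with a fresh standard Gaussian vector $\tilde Z$. Then $h(\tilde B|W_1)=h(B_2|W_1)$, and data processing gives $I(\tilde B;M|W_1)\le n\mu$. So (C3) holds for $\tilde B$ too.

Jointly with $T$, the vector $B_1$ is distributed as $b\tilde B$ plus independent Gaussian noise of variance $1-b^2$. The conditional entropy power inequality [16] gives

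$$\mathsf N(B_1|T)\ge b^2\mathsf N(\tilde B|T)+1-b^2\ge b^2e^{2R_2-2\mu}+1-b^2-o(1). \tag{C4}$$

Finally, $nR_1-o(n)\le I(W_1;M)+h(Y_1)-h(B_1|T)$. Substituting (C1), (C4) and the Gaussian upper bound on $h(Y_1)$ proves (IV.3.B).

**[The Bound (IV.3.C)]**

Suppose $R_2=C(q)$. Apply Corollary 1 to the message $W_2$ and the state $S=g_2V$, using each code's own $q$ and a sequence $\delta\to0$. We obtain $G$ and a function $\hat U$ of $(W_2,Y_2,G)$ such that

$$E\|U-\hat U\|^2=o(n),\qquad I(S;G)=o(n). \tag{C5}$$

Given $(W,M)$, the noise $Z_2$ has a positive density, and $\mathsf N(Z_2|W,M)=e^{-2\eta}$. Lemma 1 yields a standard Gaussian vector $N$ that is a function of $(W,M,Y_2)$, is independent of $(W,M)$, and satisfies $E\langle Z_2,N\rangle\ge ne^{-\eta}$.

Choose $\varepsilon\in\{-1,1\}$ with $\varepsilon\beta_1\beta_2\ge0$. With a fresh standard Gaussian vector $N'$, set

$$Z_1'=\varepsilon\rho N+\sqrt{1-\rho^2}\,N',\qquad Y_1'=bU+\beta_1V+Z_1'.$$

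Like $Z_1$, the vector $Z_1'$ is standard Gaussian and independent of $(W,M)$. Hence $(W,M,Y_1')$ has the law of $(W,M,Y_1)$, and

$$\begin{aligned}
nR_1-o(n)&\le I(W_1;Y_2,M,G,Y_1'|W_2)\\
&\le I(W_1;Y_2|W_2)+I(S;G)+h(Y_1'|W_2,Y_2,G)-h(Y_1'|W,Y_2,M,G)\\
&\le nC(s_2)+o(n)+\frac n2\ln\frac{\mathrm{mmse}(Y_1'|W_2,Y_2,G)}{n(1-\rho^2)}.
\end{aligned} \tag{C6}$$

The second line uses $I(W_1;M|W_2,Y_2)=0$ and the independence of $Z_G$. The third uses (C2), (C5) and the fact that, given $(W,Y_2,M,G)$, only $N'$ is random in $Y_1'$.

To bound the mean-square error, put $\sigma=\rho e^{-\eta}$ and

$$D=V-\frac{\beta_2}{1+\kappa}U=\frac{V-\beta_2X}{1+\kappa},\qquad\text{so that}\qquad E\|D\|^2=\frac n{1+\kappa}.$$

For $\theta\ge0$, equation (II.5) shows that

$$\Delta=(\beta_1-\varepsilon\theta\beta_2)D+Z_1'-\varepsilon\theta Z_2$$

equals $Y_1'-\varepsilon\theta Y_2$ minus a scalar multiple of $U$. Each of $Z_1'$ and $Z_2$ is independent of $D$, so

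$$\frac1nE\|\Delta\|^2\le\frac{(|\beta_1|-\theta|\beta_2|)^2}{1+\kappa}+1+\theta^2-2\theta\sigma.$$

Take $\theta=(|\beta_1\beta_2|+\sigma(1+\kappa))/(1+s_2)$. All coefficients are bounded, so by (C5), replacing that multiple of $U$ by the same multiple of $\hat U$ changes $E\|\Delta\|^2$ by $o(n)$. Consequently,

$$\frac1n\mathrm{mmse}(Y_1'|W_2,Y_2,G)\le\frac{(1+\kappa)(1-\sigma^2)+\beta_1^2+\beta_2^2-2\sigma|\beta_1\beta_2|}{1+s_2}+o(1).$$

Substitution into (C6) proves (IV.3.C).

Under ideal cooperation, omit $M$ and take $Z_1'=Z_1$ and $\rho=\sigma=0$. The chain (C6) already includes $Y_2$, so it remains valid and gives $R_1\le C(s_0)$.

**[The Bound (IV.3.D)]**

Suppose $R_2=C(q)$, $b<1$ and $\mu=0$. Put $\sigma_1^2=1+b^2q$ and $\sigma_2^2=1+q$. Then $E\|B_k\|^2=n\sigma_k^2$, while (C3) and (C4) give $\mathsf N(B_k|T)\ge\sigma_k^2-o(1)$. By Lemma 1, there are standard Gaussian vectors $N_k=\Psi_{k,T}(B_k)$, each independent of $T$, with

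$$E\|B_k-\sigma_kN_k\|^2=o(n),\qquad k=1,2. \tag{C7}$$

For $|\rho|<1$ and a fresh standard Gaussian vector $N'$, define

$$N_1'=\rho N_2+\sqrt{1-\rho^2}\,N',\qquad Y_1'=g_1V+\Psi_{1,T}^{-1}(N_1').$$

The triple $(T,N_1',Y_1')$ has the law of $(T,N_1,Y_1)$. Hence

$$nR_1-o(n)\le I(W_1;Y_2,M,Y_1')\le I(W_1;Y_2)+h(Y_1'|Y_2)-h(Y_1'|T,Y_2). \tag{C8}$$

Since both maps are invertible,

$$h(Y_1'|T,Y_2)=h(B_1|T)-I(N_1';N_2|T)\ge\frac n2\ln\big(2\pi e\,\sigma_1^2(1-\rho^2)\big)-o(n).$$

Let $c_k=g_k/\sigma_k$, so that $c_2^2=s_2$. By (C7), the vectors $Y_1'/\sigma_1$ and $Y_2/\sigma_2$ differ from $c_1V+N_1'$ and $c_2V+N_2$ by $o(n)$ in mean square. Linear estimation therefore gives

$$h(Y_1'|Y_2)\le\frac n2\ln\Big(2\pi e\,\sigma_1^2\Big(1+c_1^2-\frac{(c_1c_2+\rho)^2}{1+c_2^2}\Big)\Big)+o(n).$$

Inserting these two estimates and (C2) into (C8), we obtain

$$e^{2R_1}\le1+\frac{c_1^2+c_2^2-2\rho c_1c_2}{1-\rho^2}.$$

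By (IV.4), this implies (IV.3.D). ∎
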